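# A Sharp Safety Threshold for Fixed-Magnet Test-time Learning from Nearly Indifferent Blueprints

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization toward a fixed blueprint has been proposed as a way to make test-time reinforcement learning safe in two-player zero-sum imperfect-information games without a resolving gadget. We determine how strong this regularization must be. We consider exact tabular updates with the rewards of Regularized Nash Dynamics, in games with $H\ge2$ simultaneous-move rounds and total reward in $[-1,1]$. The blueprint has full support, and its action values differ by at most $\epsilon$ within every information set. We characterize a critical weight $\lambda_H$ for every $H$ and show that $\lambda_H=(4+o(1))H/\ln H$. Above it, common-knowledge subgame solving keeps exploitability at $O(\epsilon)$, regardless of game size and training time. Below it, the converged strategy can have exploitability bounded away from zero as $\epsilon\to0$, and we find the leading constant in the $\Theta(\log(1/\epsilon))$ number of updates that remain safe. At the weight $0.2$ used in practice, a two-round game turns an unexploitable strategy into one with exploitability at least $0.999$.

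## 1 Introduction

Test-time reasoning improves a precomputed *blueprint* strategy in the situations that arise during play. With imperfect information, solving a subgame under fixed beliefs can make the blueprint much more exploitable. Resolving gadget games prevent this by letting the opponent reconsider its past play [1].

Kubicek, Lisý and Sandholm [2] propose regularization as a second source of safety. For normal-form and sequence-form strategies, they show that solving a game with regularization weight $\eta$ toward an $\epsilon$-exploitable *magnet* gives exploitability at most $\epsilon+\|\mathcal R\|_\infty\sqrt{4\epsilon/\eta}$. They note that a bound inside a Bayesian subgame need not hold in the full game, but argue that a blueprint that is strong in every subgame will change little. This would extend the safety of a single update [3] all the way to convergence. Their experiments use Regularized Nash Dynamics (RNaD) [4] with $\eta=0.2$.

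In this work, we show how far that argument can be taken. We grant the blueprint a strong assumption: at every information set, however unlikely, all actions have nearly the same value. Even then, no bound that vanishes with the blueprint's error holds at $\eta=0.2$. For games with $H$ rounds and total reward in $[-1,1]$, such a bound holds if $\eta>\lambda_H$ and fails if $\eta<\lambda_H$. Here $\lambda_H$ is the eigenvalue of an explicit map on $\mathbb R_{\ge0}^H$.

Additionally, we determine to leading order how many updates are safe below the threshold. We also show that head-to-head play of the converged strategy against its blueprint cannot reveal the failure.

These results do not contradict the theorems of [2]. RNaD weights each local penalty by the reach of both players, as in the bidilated regularizer of [5], whereas the sequence-form penalty does not involve the opponent's reach. The convergence results in [4, 5] concern a fixed game and have constants that depend on its reach probabilities. Our bounds are uniform over all games of a given length.

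Our constructions borrow the chain of types from Rubinstein's electronic mail game [6]. The principle that contracting responses damp the influence of higher-order beliefs appears in [7], and spectral thresholds for logit fixed points are studied in [8]. The new ingredient is the exact worst-case amplification in sequential zero-sum games, together with games that attain it and convert it into exploitability.

## 2 Background

An *$H$-round game* is a finite two-player zero-sum game with perfect recall and at most $H$ rounds. In each round the players act simultaneously, and a player with only one legal action *passes*. Chance may move at the start and after each round, and all its moves have positive probability. Each information set (infoset) $s$ belongs to one round $t(s)$. Player 1 receives a total reward $R_1\in[-1,1]$, and $R_2=-R_1$.

We write $u(\pi)=\mathbb E_\pi R_1$, and $P^\pi$ for reach probabilities. If $v^*$ is the value of the game, the exploitability of $\pi_1$ is $\mathcal E(\pi_1)=v^*-\min_{\pi_2}u(\pi_1,\pi_2)$, and symmetrically for Player 2. The oscillation $\operatorname{osc}f$ is $\max f-\min f$.

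### 2.1 Subgame solving

The common-knowledge *Bayesian subgame* at a public state starts with a chance move that selects one of its histories $h$ with probability proportional to $P^\pi(h)$, where $\pi$ is the current profile. In nested solving, $\pi$ includes the changes made at earlier decisions, as in [2]. Conditional expectations at an infoset are therefore the same in the subgame and in the full game.

### 2.2 Policy-gradient algorithms with a fixed magnet

The blueprint $\mu$ has full support and also serves as the magnet. Let $\ell^\pi(s,a)=\ln(\pi(s,a)/\mu(s,a))$. Along a play, $\ell_{i,\tau}$ denotes its value at the move of player $i$ in round $\tau$, or zero if the game has ended. For $\eta>0$, the RNaD action value at an infoset $s$ of player $i$ is

$$q^\pi(s,a)=\mathbb E_\pi\Big[R_i-\eta\sum_{\tau>t(s)}(\ell_{i,\tau}-\ell_{-i,\tau})\,\Big|\,s,a\Big].\tag{1}$$

An *update* with step size $\alpha\in(0,1/\eta]$ sets

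$$\pi^+(s,a)\propto\pi(s,a)\exp\big(\alpha[q^\pi(s,a)-\eta\ell^\pi(s,a)]\big)\tag{2}$$

on some set of infosets. The *regularized equilibrium* $\pi^\eta$ is the unique full-support profile fixed by all updates (Lemma 1).

A *test-time profile* is any profile obtained from $\mu$ by finitely many updates and exact regularized solves of the game or of Bayesian subgames. This covers nested solving with any allocation of time. Exact nested solving that starts in the first round plays $\pi^\eta$, since later solves leave it unchanged.

The *local error* of the blueprint is $\max_s\operatorname{osc}q^\mu(s,\cdot)$. It is zero exactly at fully mixed Nash equilibria. Local error at most $\epsilon$ implies exploitability at most $2H\epsilon$, both in the full game and in each of the blueprint's Bayesian subgames (Lemma 1).

## 3 Limits of safety with a fixed magnet

We first illustrate the problem on a chain of Matching Pennies games. Fix an even $n$ and a small $\delta>0$. There are types $0,\dots,n+1$, of which the even ones belong to Player 1 and the odd ones to Player 2.

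In round 1, Player 2 privately chooses to *stay* or *enter*. After staying, chance selects a table $k\in\{0,\dots,n\}$ with probability $w_k\propto\delta^k$. Entering leads to table $n+1$.

In round 2, at table $k\ge1$, types $k-1$ and $k$ each choose a coin in $\{-1,1\}$, and type $k$ receives their product. At table 0, Player 2 passes and type 0 receives $\epsilon/2$ times its own coin. A player sees its type but not the table.

The blueprint uses fair coins and rarely enters. Only type 0 has any reason to change. However, each type $k$ is almost sure that it sits at table $k$, so its regularized response multiplies the bias of type $k-1$ by about $1/\eta$. For $\eta<1$ the bias grows along the chain, and Player 2 can exploit type $n$ by entering.

**Theorem 1.** *Let $\eta,m\in(0,1)$ satisfy $\tanh(m/\eta)>m$. For every $\epsilon\in(0,1/2]$, there is a two-round game of value $0$ with $O_{\eta,m}(\log(1/\epsilon))$ histories, and a blueprint with local error at most $\epsilon$, such that*

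$$\mathcal E(\mu_1)=0\qquad\text{and}\qquad\mathcal E(\pi_1^\eta)\ge m.$$

*The same lower bound holds if only the second-round Bayesian subgame is solved.*

For $\eta=0.2$ one can take $m=0.999$, while the largest possible exploitability is $1$. All proofs are in Appendix A.

### 3.1 The critical regularization weight

Longer games allow more amplification, because one decision can respond to many small changes in the opponent's play. For $d\in\mathbb R_{\ge0}^H$, let $D_t=\sum_{\tau<t}d_\tau$ and $G_{H+1}(x)=|x|$, and define

$$G_t(x)=\max_{p\in[0,1]}\Big\{pG_{t+1}\big(x+(1-p)d_t\big)+(1-p)G_{t+1}(x-pd_t)\Big\},\qquad\Phi_t(d)=2G_t(D_t).\tag{3}$$

To first order, $\Phi_t(d)$ is the largest difference of action values in round $t$ that the opponent can create by shifting its log-odds by at most $d_\tau$ in each round $\tau$.

**Theorem 2.** *There is exactly one number $\lambda_H$ such that $\Phi(d)=\lambda_Hd$ for some positive vector $d$. It satisfies $\lambda_H\ge1$ and*

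$$\lambda_H\ln(4\lambda_H)\le4H\le(\lambda_H+1)(8+\ln\lambda_H).$$

*Hence $\lambda_H=(4+o(1))H/\ln H$. For two rounds, $\lambda_2\approx1.542$.*

Our main result is that this eigenvalue separates safe from unsafe regularization.

**Theorem 3.** *Let $H\ge2$.*

*(a) If $\eta>\lambda_H$, there is $\epsilon_0(H,\eta)>0$ with the following property. In every $H$-round game, for every blueprint with local error at most $\epsilon\le\epsilon_0$, every test-time profile satisfies*

$$\mathcal E(\pi_i)\le2H\epsilon\,\frac{\eta+\lambda_H}{\eta-\lambda_H}\qquad(i=1,2).$$

*(b) If $0<\eta<\lambda_H$, there is $c(H,\eta)>0$ with the following property. For every $\epsilon>0$, some $H$-round game with at most two actions per infoset has a blueprint with local error at most $\epsilon$ and $\mathcal E(\pi_1^\eta)\ge c$.*

The order $H/\ln H$ comes from an asymmetry between past and future. An infoset can single out histories in which all past changes point the same way, so these add linearly. This compounds to a factor of about $e^{2H/\eta}$ from the first round to the last. Future changes form a martingale and mostly cancel, so the return to the first round multiplies the bias by about $\eta^{-1/2}$. The two factors balance when $\eta\ln\eta\approx4H$.

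### 3.2 Training for a limited time

The first update from $\mu$ is the mirror descent search of the update-equivalence framework [3]. Below the threshold, safety is lost somewhere between that update and convergence. The next theorem says where.

**Theorem 4.** *Fix $H\ge2$, $0<\eta<\lambda_H$, a step size $\alpha\in(0,1/\eta]$ and $\gamma\in(0,1)$. Let*

$$N(\epsilon)=\frac{\ln(1/\epsilon)}{\ln\big(1+\alpha(\lambda_H-\eta)\big)}.$$

*There are $c,C,\epsilon_0>0$, depending only on these parameters, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) In every $H$-round game, for every blueprint with local error at most $\epsilon$, any sequence of at most $(1-\gamma)N(\epsilon)$ updates leaves exploitability at most $C\epsilon^{\gamma^2}$.*

*(b) For some such game and blueprint, and some $n\le(1+\gamma)N(\epsilon)$, performing $n$ updates at all infosets gives $\mathcal E(\pi_1)\ge c$.*

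### 3.3 The price of safety

The large-game experiments in [2] measure head-to-head reward. Against its own blueprint, the converged strategy never loses on average over the two seats, even in the games of Theorem 1.

**Proposition 5.** *For every $H$-round game and full-support blueprint, the seat-averaged reward $h=\frac12\big(u(\pi_1^\eta,\mu_2)-u(\mu_1,\pi_2^\eta)\big)$ satisfies $0\le h\le2/\eta$.*

Any weight above the threshold therefore limits this gain to $(1+o(1))\ln H/(2H)$, however weak the blueprint is.

Small local error is a strong assumption, since it excludes actions that are clearly bad. One might hope to require only that no action is much better than the blueprint's mixture. Under that weaker assumption, no weight gives a vanishing bound.

**Proposition 6.** *For every $\eta>0$ there is $c>0$ with the following property. For every $\epsilon>0$, some two-round game and full-support blueprint satisfy $q^\mu(s,a)-\sum_{a'}\mu(s,a')q^\mu(s,a')\le\epsilon$ for all $s,a$, and yet $\mathcal E(\pi_1^\eta)\ge c$.*

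## 4 Conclusion and discussion

For nearly indifferent blueprints, a fixed magnet provides a safety guarantee independent of game size, but its weight must grow almost linearly with the length of the game. With a weaker magnet, worst-case safety comes from stopping early and lasts for logarithmically many updates.

Our lower bounds use rarely reached infosets and simultaneous moves, and they do not predict how often the failure occurs in benchmark games. The constant in Theorem 3(b) may be small. We leave open the case $\eta=\lambda_H$, and we do not treat sampling noise, resolving gadgets or knowledge-limited subgames.

## A Proofs

### A.1 Basic facts

Define the *shift* at $s$ by $\Delta_\pi(s)=\operatorname{osc}\ell^\pi(s,\cdot)$. Since $\pi(s,\cdot)$ and $\mu(s,\cdot)$ both sum to one, $|\ell^\pi(s,a)|\le\Delta_\pi(s)$. Upper bounds on all shifts define a compact convex set of full-support profiles, which we call a *box*. By (2), at an updated infoset,

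$$\Delta_{\pi^+}(s)\le(1-\alpha\eta)\Delta_\pi(s)+\alpha\operatorname{osc}q^\pi(s,\cdot).\tag{4}$$

Let $V(\pi)=\mathbb E_\pi[R_1-\eta\sum_\tau(\ell_{1,\tau}-\ell_{2,\tau})]$. The next lemma collects standard facts; see [4] for uniqueness.

**Lemma 1.** *The profile $\pi^\eta$ exists, is unique, and is a saddle point of $V$. Its shifts in round $t$ are at most $B_t$, where $B_t=2/\eta+4\sum_{\tau>t}B_\tau$. If $\mu$ has local error at most $\epsilon$, every full-support $\pi$ satisfies*

$$\mathcal E(\pi_i)\le2H\epsilon+2H\max_s\Delta_\pi(s).\tag{5}$$

*Proof.* If the shifts in rounds $\tau>t$ are at most $B_\tau$, then (1) gives $\operatorname{osc}q^\pi\le\eta B_t$ in round $t$. So the update at all infosets preserves this box, and Brouwer's theorem gives a fixed point.

Now replace $\pi_1$ by $\pi_1'$ one round at a time, starting with the first. By perfect recall, Player 1's beliefs at an infoset do not depend on its own strategy. Hence

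$$V(\pi_1',\pi_2)-V(\pi)=\sum_sP^{\pi_1',\pi_2}(s)\Big[\langle\pi_1',q^\pi-\eta\ell^{\pi'}\rangle_s-\langle\pi_1,q^\pi-\eta\ell^\pi\rangle_s\Big],\tag{6}$$

where $s$ ranges over Player 1's infosets and $\langle\cdot,\cdot\rangle_s$ sums over the actions at $s$.

At a fixed point, $q^\pi-\eta\ell^\pi$ is constant over actions, so the bracket equals $-\eta\,\mathrm{KL}(\pi_1'(s)\|\pi_1(s))$. The same holds for Player 2, so every fixed point is a strict saddle point. Two fixed points satisfy

$$V(\pi_1',\pi_2)\le V(\pi)\le V(\pi_1,\pi_2')\le V(\pi')\le V(\pi_1',\pi_2),$$

and strictness forces $\pi=\pi'$.

Identity (6) with $\eta=0$ and $\pi=\mu$ shows that neither player gains more than $H\epsilon$ by deviating from $\mu$. Thus $\mathcal E(\mu_i)\le2H\epsilon$. Finally, $\pi(s,a)\ge e^{-\Delta_\pi(s)}\mu(s,a)$, so the total variation distance at $s$ is at most $\Delta_\pi(s)$. Coupling the at most $H$ moves of player $i$ gives (5). ∎

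### A.2 Proof of Theorem 1

Use the game of Section 3. Choose $\delta\in(0,\eta^2/4)$ so small that

$$g=\frac{1-4\delta/\eta^2}{\eta(1+\delta)}\qquad\text{satisfies}\qquad\kappa:=\frac{\tanh(gm)}m>1.$$

Choose an even $n=O(\log(1/\epsilon))$ with $\kappa^{n+1}\epsilon/2\ge m$. The blueprint uses fair coins, and its odds of entering are $\delta w_ne^{-B_1}$.

Fair coins give Player 1 reward $0$ against every strategy, and Player 2 secures $0$ by entering with a fair coin. So the value is $0$ and $\mathcal E(\mu_1)=0$. The blueprint's action values differ by at most $\epsilon$ for type 0 and are equal everywhere else.

Let $m_k$ be the mean coin of type $k$ after solving, and put $m_{-1}=\epsilon/2$. Let $\delta_k$ be the ratio of the probabilities of tables $k+1$ and $k$. Then $\delta_k=\delta$ for $k<n$. By Lemma 1, $\delta_n\le\delta$, whether or not round 1 is included in the solve. The fixed-point equations are

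$$m_k=\tanh\frac{m_{k-1}-\delta_km_{k+1}}{\eta(1+\delta_k)}\quad(0\le k\le n),\qquad m_{n+1}=\tanh\frac{m_n}\eta.$$

We claim that $|m_k|\le(2/\eta)|m_{k-1}|$ for $0\le k\le n+1$. This is clear for $k=n+1$. If it holds for $k+1$, then

$$|m_k|\le|m_{k-1}|/\eta+(2\delta/\eta^2)|m_k|,$$

and $2\delta/\eta^2\le1/2$ gives it for $k$.

Consequently $|m_{k+1}|\le(4/\eta^2)|m_{k-1}|$. Whenever $m_{k-1}>0$ and $k\le n$, concavity of $\tanh$ on $[0,\infty)$ gives

$$m_k\ge\tanh(gm_{k-1})\ge\min\{m,\kappa m_{k-1}\}.$$

Thus $m_n\ge m$. Player 2 receives $m_n$ by entering and choosing $+1$. ∎

### A.3 Proof of Theorem 2

By backward induction, $G_t$ is even, convex and 1-Lipschitz, and $G_t(x)\ge|x|$. Moreover,

$$G_t(x)=\max\,\mathbb E|x+\xi_t+\dots+\xi_H|,\tag{7}$$

where the maximum is over finitely supported martingale difference sequences in which $\xi_\tau$, given the past, lies in an interval of length $d_\tau$. Indeed, that interval can be written as $[-pd_\tau,(1-p)d_\tau]$, and the mean-zero law on its endpoints maximizes the expectation of any convex function.

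It follows that $\Phi$ is continuous, order-preserving and positively homogeneous. Also $\Phi_t(d)\ge\max_\tau d_\tau$, because $G_t(D_t)\ge D_t$ and $G_t(D_t)\ge G_t(0)\ge d_\tau/2$ for $\tau\ge t$.

**Existence and uniqueness.** We use the usual Perron–Frobenius argument [9]. Brouwer's theorem, applied to $d\mapsto\Phi(d)/\|\Phi(d)\|_1$ on the simplex, gives $d>0$ with $\Phi(d)=\lambda d$.

Suppose $v>0$ and $\Phi(v)\le\kappa v$. Scale $d$ so that $d\le v$ with equality in some coordinate $t$. Then $\lambda v_t=\Phi_t(d)\le\Phi_t(v)\le\kappa v_t$, so $\lambda\le\kappa$. In particular, $\lambda=\lambda_H$ is unique.

From now on, $d$ is an eigenvector normalized by $\min_td_t=1$. Since $\lambda d_t\ge\max_\tau d_\tau$, we have

$$1\le d_t\le\lambda,\qquad G_t(D_t)=\lambda d_t/2.\tag{8}$$

**Upper estimate.** Let $\kappa$ solve $\kappa\ln(4\kappa)=4H$, and set $v_t=(1+2/\kappa)^{t-1}$. Then

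$$2\sum_{\tau<t}v_\tau=\kappa(v_t-1),\qquad\|v\|_2^2\le\frac\kappa4e^{4H/\kappa}=\kappa^2.$$

An increment of range $v_\tau$ has variance at most $v_\tau^2/4$. So (7) gives $\Phi_t(v)\le\kappa(v_t-1)+\|v\|_2\le\kappa v_t$. Hence $\lambda\le\kappa$, which is the first inequality.

**Lower estimate.** Let $k=\lceil\lambda\rceil$. The second inequality is immediate if $H<2k$, so assume $H\ge2k$. Let $S$ be the Euclidean norm of the last $k$ coordinates of $d$.

Using independent increments $\pm d_\tau/2$ in (7), Khintchine's inequality gives $\lambda d_t\ge2G_t(0)\ge S/\sqrt3$ for $t\le k$. Therefore $D_{k+1}\ge S/\sqrt3$.

For every $t$ we also have $\lambda d_t\ge2D_t$, so $D_{t+1}\ge(1+2/\lambda)D_t$. Each of the last $k$ coordinates is at least $2D_{H-k+1}/\lambda$, and thus

$$S\ge\frac{2\sqrt k}\lambda D_{H-k+1}\ge\frac2{\sqrt{3\lambda}}(1+2/\lambda)^{H-2k}S.$$

This gives $(1+2/\lambda)^{H-2k}\le\sqrt\lambda$. Since $\ln(1+2/\lambda)\ge2/(\lambda+1)$, we obtain $4H\le8k+(\lambda+1)\ln\lambda$, which proves the second inequality. Together the two estimates give $\lambda\ln\lambda\sim4H$.

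**Two rounds.** For the vector $(r,1)$ with $0<r\le1$, (3) gives $G_2(x)=(1+x^2)/2$ on $[-1,1]$, and so $\Phi(r,1)=(1+r^2/4,\,1+r^2)$. Therefore $\lambda_2=1+r^2$, where $r\approx0.7363$ solves $r+r^3=1+r^2/4$. ∎

### A.4 Proofs of Theorems 3(a) and 4(a)

Let $\mathcal B(y)$ be the box in which $\Delta_\pi(s)\le yd_{t(s)}$ for all $s$.

**Lemma 2.** *There is $C_0=C_0(H,\eta)$ such that, if $\mu$ has local error at most $\epsilon$ and $\pi\in\mathcal B(y)$ with $y\le1$, then every infoset satisfies*

$$\operatorname{osc}q^\pi(s,\cdot)\le\epsilon+\lambda yd_{t(s)}+C_0y(y+\epsilon).$$

*Proof.* Implicit constants depend only on $H$ and $\eta$. At every infoset $s'$, expanding $\langle\mu,e^{\ell}\rangle_{s'}=1$ gives $\langle\mu,\ell\rangle_{s'}=O(y^2)$, and hence also $\langle\pi,\ell\rangle_{s'}=O(y^2)$. So the regularization terms contribute $O(y^2)$ to (1). The centered variables $\xi(s',a)=\ell(s',a)-\langle\mu,\ell\rangle_{s'}$ satisfy $\xi=\ell+O(y^2)$.

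Let $s$ belong to player $i$ and round $t$, and put

$$U=\sum_{\tau=1}^H\xi_{-i,\tau},\qquad W=\sum_{\tau>t}\xi_{i,\tau}.$$

By perfect recall, $(s,a)$ determines the moves of player $i$ up to round $t$. Conditional on $(s,a)$, the density of play under $\pi$ with respect to play under $\mu$ is therefore proportional to $\exp(U+W+O(y^2))$.

We have $\mathbb E_\mu[W\mid s,a]=0$. The number $\bar U=\mathbb E_\mu[U\mid s,a]=O(y)$ does not depend on $a$, because the terms with $\tau\ge t$ have mean zero. The density is thus $1+U+W-\bar U+O(y^2)$, and

$$q^\pi(s,a)=(1-\bar U)q^\mu(s,a)+\mathbb E_\mu[R_iW\mid s,a]+\mathbb E_\mu[R_iU\mid s,a]+O(y^2).$$

The first term has oscillation at most $\epsilon+O(y\epsilon)$.

In the second term, each later round contributes an average of $\sum_{a'}\mu(s',a')\xi(s',a')q^\mu(s',a')$ over infosets $s'$ of player $i$ that follow $(s,a)$. Each such sum is $O(y\epsilon)$, since $\xi$ is centered and $\operatorname{osc}q^\mu(s',\cdot)\le\epsilon$.

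For the third term, condition on the history at the start of round $t$. The earlier part of $U$ has absolute value at most $yD_t$. The rest is a sum of martingale differences with ranges at most $yd_\tau$. By (7) and (8), $\mathbb E_\mu[|U|\mid s,a]\le\lambda yd_t/2$. So this term has oscillation at most $\lambda yd_t$. ∎

*Proof of Theorem 3(a).* Put $y=2\epsilon/(\eta-\lambda)$. For small $\epsilon$, we have $y\le1$ and $C_0y(y+\epsilon)\le\epsilon$. On $\mathcal B(y)$, Lemma 2 then gives

$$\operatorname{osc}q^\pi(s,\cdot)\le2\epsilon+\lambda yd_{t(s)}\le\eta yd_{t(s)}.$$

By (4), every update preserves $\mathcal B(y)$.

Exact solves preserve it too. Hold the coordinates outside the subgame fixed. Brouwer's theorem gives a fixed point of the subgame's update inside the box, and by Lemma 1 this is the subgame's regularized equilibrium.

Every test-time profile therefore lies in $\mathcal B(y)$. By (5) and (8), its exploitability is at most $2H\epsilon+2H\lambda y$, which is the stated bound. ∎

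*Proof of Theorem 4(a).* Let $\Lambda=1+\alpha(\lambda-\eta)$ and $\Lambda'=\Lambda^{1+\gamma}$. By (4) and Lemma 2, an update maps $\mathcal B(y)$ into $\mathcal B(\Lambda'y+\alpha\epsilon)$, provided that $y\le1$ and $\alpha C_0(y+\epsilon)\le\Lambda'-\Lambda$.

For $n\le(1-\gamma)N(\epsilon)$, iterating this bound from $0$ gives

$$\alpha\epsilon\,\frac{(\Lambda')^n-1}{\Lambda'-1}=O(\epsilon^{\gamma^2}).$$

So for small $\epsilon$ both conditions hold at every step, and (5) completes the proof. ∎

### A.5 Proofs of Theorems 3(b) and 4(b)

One construction proves both statements. For Theorem 3(b), take $\alpha=1/\eta$ and $\gamma=1/2$. It suffices to treat small $\epsilon$.

Keep $\Lambda=1+\alpha(\lambda-\eta)$. Choose $\lambda'\in(\eta,\lambda)$ so close to $\lambda$ that $\rho=1+\alpha(\lambda'-\eta)$ satisfies $\rho^{1+\gamma}>\Lambda$. In particular, $\rho^2>\Lambda$. Choose $\beta>0$ with $(1-\beta)\lambda>\lambda'$, and put $\epsilon'=\epsilon/(2\lambda)$. For $\theta\in\mathbb R^H$, write $\|\theta\|=\max_t|\theta_t|/d_t$.

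**Step 1: decision trees that nearly attain Lemma 2.** *Probe $t$* is a decision tree for one player, the *sender*. Chance shows it a uniform sign $\sigma\in\{-1,1\}$. It then chooses bits $b_1,\dots,b_H$, one per round. Let $p_\tau$ be the blueprint probability of $b_\tau=1$, and set

$$X_\tau=\sum_{j\le\tau}d_j(b_j-p_j).$$

- For $\tau<t$, let $p_\tau=\beta$. Choosing $0$ ends the game with reward $0$.
- For $\tau\ge t$, let $p_\tau\in(0,1)$ attain the maximum defining $G_\tau(X_{\tau-1})$, with the same choice for both signs. An interior maximizer exists because, by Jensen's inequality, $p=0$ and $p=1$ minimize the expression in (3).

A strategy has *tilt* $\theta$ if, at every infoset of round $\tau$, its log-odds of bit 1 exceed the blueprint's by $\sigma\theta_\tau$. Let $\mathbb E^t_\theta$ denote expectation in probe $t$ under this strategy, conditional on reaching round $t$. Then

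$$\mathbb E_0^t|X_H|=G_t\big((1-\beta)D_t\big)\ge G_t(D_t)-\beta D_t\ge(1-\beta)\lambda d_t/2.$$

So there is $\nu_t\in(0,1)$ with $2\nu_t\mathbb E_0^t|X_H|=\lambda'd_t$. Define

$$F_t(\theta)=2\nu_t\,\mathbb E^t_\theta[\sigma\operatorname{sgn}X_H].$$

Tilting multiplies the probability of $b_\tau$ by $1+\sigma\theta_\tau(b_\tau-p_\tau)+O(\theta_\tau^2)$. Under the blueprint, $\sigma$ is independent of the bits. Hence, for $\|\theta\|\le1$,

$$F(\theta)=J\theta+O(\|\theta\|^2),\qquad(J\theta)_t=2\nu_t\,\mathbb E_0^t\Big[\operatorname{sgn}(X_H)\sum_\tau\theta_\tau(b_\tau-p_\tau)\Big].$$

By construction $Jd=\lambda'd$. By (7) and (8), $\|J\theta\|\le\lambda\|\theta\|$ for all $\theta$.

**Step 2: a recursion that escapes from zero.** Set $\theta^0=0$ and

$$\theta^{k+1}=(1-\alpha\eta)\theta^k+\alpha\big(F(\theta^k)+\epsilon'd\big).\tag{9}$$

Its linearization has solution $y_kd$, where $y_0=0$ and $y_{k+1}=\rho y_k+\alpha\epsilon'$. Let $e_k=\|\theta^k-y_kd\|$. By Step 1, there is $C_1$, independent of $\epsilon$, such that

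$$e_{k+1}\le\Lambda e_k+C_1\|\theta^k\|^2\qquad\text{whenever }\|\theta^k\|\le1.$$

Put $K=4C_1/(\rho^2-\Lambda)$ and $y_*=1/(2+2K)$. Let $n$ be the last index with $y_n\le y_*$.

We claim that $e_k\le Ky_k^2$ for $k\le n$. If this holds for some $k<n$, then $e_k\le y_k/2$ and $\|\theta^k\|\le2y_k\le1$. Therefore

$$e_{k+1}\le(\Lambda K+4C_1)y_k^2=K\rho^2y_k^2\le Ky_{k+1}^2,$$

which proves the claim.

For small $\epsilon$, maximality of $n$ gives $y_n\ge y_*/(2\rho)$. Since $e_n\le y_n/2$ and $y_n=\alpha\epsilon'(\rho^n-1)/(\rho-1)$, we get

$$\theta^n_2\ge\frac{y_*}{4\rho},\qquad1\le n\le\frac{\ln(1/\epsilon)}{\ln\rho}+O(1)\le(1+\gamma)N(\epsilon).\tag{10}$$

**Step 3: the game.** There are *generations* $0,\dots,n$. Generation $k$ belongs to Player 1 if $n-k$ is even, and to Player 2 otherwise.

Each generation $k<n$ contains a fresh copy of every probe, with the blueprint of Step 1. An infoset of this generation consists of a label $(k,t,\sigma)$ and the player's own previous bits. Generation $n$ consists of one binary infoset $s^*$ in round 2, preceded by a pass. It has its own label, sign $+1$ and a uniform blueprint.

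List these infosets as $s_1,\dots,s_L=s^*$, ordered first by generation and then by round. For a small $\delta>0$, chance secretly selects *scenario $j$* with probability $\delta^j$. If $s_j$ has generation $k$, round $\tau$ and sign $\sigma_j$, the scenario is played as follows.

- The owner of $s_j$, called the *receiver*, is shown the label of $s_j$. If it chooses a bit off the path to $s_j$, the game ends with reward $0$.
- At $s_j$ the receiver chooses a bit $b$. The game continues after either choice, and the receiver passes from then on.
- If $k\ge1$, the other player concurrently plays probe $\tau$ of generation $k-1$ as the sender, with a fresh sign $\sigma$. When the probe is completed, the receiver gets
$$\sigma_j(2b-1)\big(\nu_\tau\sigma\operatorname{sgn}X_H+\epsilon'd_\tau/2\big).$$
- If $k=0$, the other player always passes and the reward is $0$.

The remaining probability goes to the *main scenario*. Player 1 is shown the label of $s^*$. In round 1, at a new infoset, Player 2 either quits for reward $0$ or enters. The blueprint enters with probability $\delta^{L+1}$. After entry, Player 1 chooses $b$ at $s^*$ and receives $1-2b$.

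Players observe only the round, their labels, their own actions and when they must pass. So the game has perfect recall and at most $H$ rounds. Since $\nu_\tau<1$, its rewards lie in $[-1,1]$ for small $\epsilon$.

**Step 4: action values.** Keep everything else fixed and let $\delta\to0$. Consider profiles whose shifts are bounded independently of $\delta$. By Lemma 1 these include $\pi^\eta$, and by (1) and (4) they include the first $n$ iterates.

Apart from scenario $j$, the infoset $s_j$ can occur only in scenarios of its descendants, in scenarios of the next generation, and, for $s^*$, after entry. These have total probability $O(\delta^{j+1})$. The probability of reaching $s_j$ through scenario $j$ is $\Omega(\delta^j)$. So, conditional on $s_j$, scenario $j$ has probability $1-o(1)$.

In that scenario the sender's play is independent of the receiver's bits, and the receiver makes no later choice. The regularization terms in (1) are therefore equal for both bits at $s_j$. Hence, if generation $k-1$ has tilt $\theta+o(1)$, then

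$$\sigma_j\big(q^\pi(s_j,1)-q^\pi(s_j,0)\big)=F_\tau(\theta)+\epsilon'd_\tau+o(1).\tag{11}$$

For generation 0, the left side is $o(1)$.

At the blueprint, $F(0)=0$, so by (8) these differences are at most $\epsilon/2+o(1)$ in absolute value. Quitting and entering both have value exactly $0$. Thus the local error is at most $\epsilon$ for small $\delta$.

**Step 5: exploitability.** For Theorem 4(b), equations (2), (9) and (11) show by induction on $r\le n$ that, after $r$ updates, every generation $k\ge r$ has tilt $\theta^r+o(1)$.

For Theorem 3(b), the tilt of $\pi^\eta$ at $s_j$ equals the left side of (11) divided by $\eta$. Since $\alpha=1/\eta$, induction on $k$ shows that generation $k$ has tilt $\theta^k+o(1)$.

In both cases the log-odds of bit 1 at $s^*$ are $\theta_2^n+o(1)$. The main scenario has probability $1-o(1)$, so by entering, Player 2 holds Player 1 to $-\tanh(\theta_2^n/2)+o(1)$. Uniform play at $s^*$ shows that the value of the game is at least $-o(1)$. By (10), for small $\delta$,

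$$\mathcal E(\pi_1)\ge c:=\tfrac12\tanh\frac{y_*}{8\rho},$$

and $c$ does not depend on $\epsilon$. ∎

### A.6 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* We adapt the saddle-point and Pinsker argument of [2] to distributions over plays. Let $K_1$ and $K_2$ be the KL divergences of the distributions under $(\pi_1^\eta,\mu_2)$ and $(\mu_1,\pi_2^\eta)$ from the distribution under $\mu$.

The saddle-point inequality $V(\pi_1^\eta,\mu_2)\ge V(\mu_1,\pi_2^\eta)$ reads $2h\ge\eta(K_1+K_2)$, so $h\ge0$. Pinsker's inequality gives

$$2h\le\sqrt{2K_1}+\sqrt{2K_2}\le2\sqrt{K_1+K_2}\le2\sqrt{2h/\eta}.$$

Hence $h\le2/\eta$. ∎

*Proof of Proposition 6.* In round 1, Player 2 either quits for reward $0$ or chooses $A$, $B$ or $C$. These three actions have blueprint probabilities $\zeta,\zeta,\zeta^2$. In round 2, Player 1 chooses $x\in\{-1,1\}$ without seeing which was played, and receives $x/2$, $(1-x)/2$ or $-x$, respectively. Its blueprint is uniform. The game has value $0$, and no action beats the blueprint's mixture by more than $O(\zeta)$.

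Let $m$ be the mean of $x$ under $\pi^\eta$. The log-odds of $A$ against $B$ are $(1/2-m)/\eta$. By Lemma 1, the conditional probability of $C$ in round 2 is $O(\zeta)$. So every limit point of $m$ as $\zeta\to0$ solves

$$m=\tanh\Big(\frac1{2\eta}\tanh\frac{1/2-m}{2\eta}\Big).$$

The right side is decreasing in $m$ and positive at $0$, so the solution $m_*$ is unique and positive. Player 2 receives $m$ by choosing $C$. Hence $\mathcal E(\pi_1^\eta)\ge m_*/2$ for small $\zeta$. ∎
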